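# Neutralizing Signed Common Neighborhoods: Tight Inapproximability and a Dichotomy for Target Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how many link signs an attacker must remove from an n-node signed network to bring the similarity score of every target link to zero. This number was known to be NP-hard to compute. For Signed Common Neighborhood (SCN), Signed Jaccard, and every other measure that vanishes exactly when SCN does, we prove that it is NP-hard to approximate within $n^{2-\varepsilon}$ for every fixed $\varepsilon\in(0,1)$, even if all signs are removable. The exponent is optimal. Achieving this ratio is also W[1]-hard with respect to the budget. For the same measures, we classify all hereditary classes of target graphs: the problem is polynomial-time solvable if the number of targets is bounded, and NP-hard to approximate within $n^{1-\varepsilon}$ otherwise.**

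## I. Introduction

Several papers have asked how hard it is to conceal relationships from an analyst who infers them from node similarity. For unsigned networks, Zhou et al. [1] proved that attacking local similarity measures by deleting links is NP-hard. Dey and Medya [2] showed that eliminating all common neighbors of the target pairs is essentially VERTEX COVER. In particular, this task has a 2-approximation and is fixed-parameter tractable in the budget. They also proved W[1]- and W[2]-hardness for variants in which the input specifies how many common neighbors may remain.

In a signed network, the analyst wants to infer whether a link is friendly or hostile. Godziszewski et al. [3] introduced NEUTRALIZING SIGN PREDICTION (NSP), in which the attacker removes at most $k$ signs so that every target has a score of absolute value at most $r$. Their main result, Theorem 1 of [3], is that NSP is NP-hard for local measures already for $r=0$. The journal version [4], whose full text we could not consult, also reports a fixed-parameter algorithm for eliminating signed common neighborhoods.

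The reduction in [3] starts from VERTEX COVER and uses positive links only. It yields hardness of approximation within $2-\varepsilon$ under the Unique Games Conjecture (see [2]), or under $\mathrm P\ne\mathrm{NP}$ by the recent preprint [5]. We know of no stronger bound for $r=0$, and by [2] positive links alone are not expected to give one. With both signs present, however, a removal that neutralizes one target can disturb another, which then requires a further removal.

We show that such chains of removals make the problem almost as hard to approximate as it could be. The following results concern $r=0$, with all signs removable. They hold for every measure with the same zeros as SCN, which includes both local measures of [3].

- The minimum budget is NP-hard to approximate within $n^{2-\varepsilon}$, whereas ratio $n^2/2$ is trivial. Unless $\mathrm{FPT}=\mathrm W[1]$, fixed-parameter algorithms cannot achieve ratio $n^{2-\varepsilon}$ either (Theorem 1 and Corollary 1).
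- Ratio $n^{1-\varepsilon}$ is NP-hard even if the targets form a star, a clique, or a matching (Theorems 2 and 3).
- Unless $\mathrm P=\mathrm{NP}$, a hereditary restriction on the target graph makes the problem tractable exactly when it bounds the number of targets (Theorem 4).

Our proofs use several known ideas. We first prove hardness with some links unremovable and then replace the prohibition by a large penalty, as Bliznets et al. [6] do for edge modification problems. To fit a nearly quadratic chain of forced removals into $n$ nodes, we use Behrend's sets [7] in the manner of Ruzsa and Szemerédi [8]. Creating a gap by repeating equations, as in Theorem 2, is also standard (see, e.g., [9]).

## II. Background

A *signed network* is a simple graph with a sign function, $G=(V,E,\sigma)$, where $\sigma:E\to\{+1,-1\}$. We write $n=|V|$. A common neighbor $w$ of $u$ and $v$ **contributes** $\sigma(uw)\sigma(vw)$ to the pair $\{u,v\}$. Let $c_s(u,v)$ and $c_d(u,v)$ be the sets of common neighbors that contribute $+1$ and $-1$, respectively. The local measures considered in [3] are the following.

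- **Signed Common Neighborhood**: $\mathrm{SCN}(u,v)=|c_s(u,v)|-|c_d(u,v)|$.
- **Signed Jaccard**: $\mathrm{SJ}(u,v)=\mathrm{SCN}(u,v)/|N(u)\cup N(v)|$, taken to be $0$ if both neighborhoods are empty.

From now on, the *score* of a pair means its SCN value. We call a measure $sim$ **faithful** if, for every network and every pair,

$$\mathrm{SCN}(u,v)=0\implies sim(u,v)=0, \tag{1}$$

$$\mathrm{SCN}(u,v)>0\implies sim(u,v)\ne0. \tag{2}$$

It is **strictly faithful** if it vanishes exactly when SCN does. SCN and SJ are strictly faithful, and so is every measure whose sign agrees with that of SCN.

Theorem 1 of [3] is stated under (1) alone. The zero function satisfies (1), so some nonvanishing condition is needed. The proof in [3] uses $sim\neq 0$ when $(|c_s|,|c_d|)=(1,0)$. Our condition (2) is stronger than that, and our parameterized result requires some strengthening unless $\mathrm{FPT}=\mathrm W[1]$. Indeed, suppose $sim$ is nonzero only when $(|c_s|,|c_d|)=(1,0)$. Then NSP can be solved in time $2^kn^{O(1)}$ by branching on the two links that join a violated target to its unique common neighbor.

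## III. Attack Model

The attacker is given $G$ and a set $H$ of **targets**, which are node pairs outside $E$. They represent links whose signs are hidden, so they contribute to no score. The **target graph** has edge set $H$, and its nodes are the endpoints of the targets. Terms such as degree and bipartiteness of the network refer to $(V,E)$.

An **attack** is a set $C\subseteq E$ of links whose signs are removed. A link without a sign contributes nothing, so we speak simply of removing the link. We write $\mathrm{SCN}_C$ and $sim_C$ for the values after the attack. The model of [3] also allows the input to confine $C$ to a set $D\subseteq E$. Our lower bounds hold already for $D=E$.

**Problem 1** (MIN-NSP). *Given $G$ and $H$, find a smallest attack $C$ such that $sim_C(u,v)=0$ for all $\{u,v\}\in H$. Its size is denoted by* OPT.

Under (1), the attack $C=E$ is always feasible. Call an attack **zeroing** if it leaves all targets with score $0$, and **nonpositive** if it leaves all targets with score at most $0$. For a faithful measure, every zeroing attack is feasible and every feasible attack is nonpositive. The following promise problem therefore lets us treat all faithful measures at once.

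**Problem 2** ($\rho$-GAP). *Given $G$, $H$ and an integer $k\ge1$, distinguish between two cases:*

- *"yes": some zeroing attack has size at most $k$;*
- *"no": every nonpositive attack has size greater than $\rho k$.*

For any faithful measure, a $\rho$-approximation for MIN-NSP solves $\rho$-GAP: compare the size of its output with $\rho k$.

## IV. Complexity Analysis

We first treat arbitrary target sets and then restrict the target graph. Throughout, $\varepsilon\in(0,1)$ is an arbitrary fixed constant.

### A. Inapproximability Results

**Theorem 1.** *The problem $n^{2-\varepsilon}$-GAP is NP-hard, and W[1]-hard with respect to $k$, even on bipartite networks.*

We need four lemmas. The first describes our basic gadget.

Let $P=\{u,u'\}$ and $Q=\{w,w'\}$ be disjoint pairs, and let $\alpha,\beta\in\{+1,-1\}$. An **$(\alpha,\beta)$-block** from $P$ to $Q$ consists of the four links between them, signed so that each node of $Q$ contributes $\alpha$ to $P$ and each node of $P$ contributes $\beta$ to $Q$. One such signing is

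$$\sigma(uw)=1,\qquad \sigma(u'w)=\alpha,\qquad \sigma(uw')=\beta,\qquad \sigma(u'w')=\alpha\beta.$$

Its negation is another, so the sign of any one link may be prescribed.

An attack **touches** the block if it removes at least one of its links. The **loss** at $P$ is the number of nodes of $Q$ that cease to be common neighbors of $P$. The loss at $Q$ is defined symmetrically. With loss $\lambda$ at $P$, the block contributes $\alpha(2-\lambda)$ to the score of $P$.

**Lemma 1.** *An untouched block has losses $(0,0)$, and a touched block has positive loss at both ends. Each pair of losses in $\{1,2\}^2$ can be obtained by removing at most two links.*

*Proof.* Any removed link destroys a common neighbor at each end. The sets $\{uw\}$, $\{uw,uw'\}$, $\{uw,u'w\}$ and $\{uw,u'w'\}$ give the losses $(1,1)$, $(2,1)$, $(1,2)$ and $(2,2)$, respectively. □

Next we arrange blocks in a chain. A **ladder** of length $L\geq1$ is an unsigned graph together with distinct node pairs $P_0,\dots,P_L$ that cover its nodes and satisfy the following conditions.

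- (a) No node belongs both to a pair of even index and to a pair of odd index.
- (b) The link set is the disjoint union of $B_1,\dots,B_L$, where $B_i$ consists of all four links between $P_{i-1}$ and $P_i$.
- (c) The set of common neighbors of $P_i$ is exactly $P_{i-1}\cup P_{i+1}$, where $P_{-1}=P_{L+1}=\emptyset$.

By (b), the pairs $P_{i-1}$ and $P_{i+1}$ are disjoint. Taking all pairs disjoint gives the **plain ladder**, which has $2L+2$ nodes and maximum degree at most $4$. Reusing nodes allows much longer ladders.

**Lemma 2.** *Fix an integer $d\ge3$. Given an integer $q\ge2$, one can construct in time polynomial in $q$ a ladder with at most $28(4q)^d$ nodes and length at least $q^{2d-2}/d$.*

*Proof.* We start with Behrend's construction [7]. The squared norms of the vectors in $\{1,\dots,q\}^d$ take at most $dq^2$ values, so at least $q^{d-2}/d$ of these vectors have the same norm. Read those vectors as $d$-digit integers in base $4q$, and let $S$ be the resulting set. Choose a prime $p$ with $(4q)^d<p<2(4q)^d$. Both $S$ and $p$ can be found by exhaustive search.

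For $a,b,c\in S$ and $\lambda\in\{1,2\}$ we have

$$a+\lambda c\equiv(\lambda+1)b\pmod p\quad\implies\quad a=b=c. \tag{3}$$

Indeed, no digit on either side exceeds $3q$, so there are no carries and both sides are smaller than $p$. The congruence is thus an equality of digit vectors. The three vectors lie on one sphere, so strict convexity makes them equal.

*Construction.* For $a\in S$, $0\le j<2p$ and $0\le i<p$, define

$$x^a_j=(j\bmod 8,\ ja\bmod p)\in\mathbb Z_8\times\mathbb Z_p,\qquad Q^a_i=\{x^a_{2i},x^a_{2i+1}\}.$$

Call the first coordinate of a node its *type*. For fixed $a$, the map $j\mapsto x^a_j$ is injective by the Chinese remainder theorem.

The sequence $Q^a_0,\dots,Q^a_{p-1}$ is the **run** of $a$. Concatenate all runs, inserting three pairs of fresh nodes between every two consecutive runs. Join every two consecutive pairs of the resulting sequence by all four links. There are at most $8p+6|S|\le14p\le28(4q)^d$ nodes, and the length is at least $|S|(p-1)\ge q^{2d-2}/d$.

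The pairs are distinct. In $Q^a_i$, subtracting the second coordinate of the even-type node from that of the odd-type node recovers $a$, and injectivity then recovers $i$.

*Condition (a).* Since $p+3$ is even, every run starts at an even index. A node of $Q^a_i$ of type $\tau$ satisfies $\lfloor \tau/2\rfloor\equiv i\pmod 4$, so its type determines the parity of every index at which it occurs. Each fresh node occurs once.

*Condition (b).* A link within the run of $a$ joins $x^a_j$ to $x^a_{j+\delta}$ for some $\delta\in\{\pm1,\pm2,\pm3\}$. The difference of its endpoints is $(\delta,\delta a)$. These six values of $\delta$ are distinct modulo $8$ and invertible modulo $p$. Hence the link determines $a$, which we call its *label*, and then by injectivity its position in the run. A link with a fresh endpoint clearly also belongs to only one $B_i$.

*Condition (c).* This is immediate for a fresh pair. Now let $w$ be a common neighbor of $Q^a_i$.

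Suppose first that $w$ is fresh. Its neighbors among the run nodes then form exactly one pair, which is next to the pair of $w$ in the sequence. That pair must be $Q^a_i$, as required.

Suppose next that $w$ is a run node. Its type is then $2i+\mu \bmod 8$ for some $\mu\in\{-2,-1,2,3\}$. Let $b$ and $c$ be the labels of its links to $x^a_{2i}$ and $x^a_{2i+1}$. Computing the second coordinate of $w$ along each link gives

$$2ia+\mu b\equiv(2i+1)a+(\mu-1)c\pmod p.$$

For $\mu=-2,-1,2,3$ this reads, respectively,

$$a+2b\equiv3c,\qquad a+b\equiv2c,\qquad a+c\equiv2b,\qquad a+2c\equiv3b.$$

In each case (3) gives $b=a$. So the link from $x^a_{2i}$ to $w$ lies in the run of $a$. By injectivity, $w$ belongs to a pair next to $Q^a_i$ in that run.

Conversely, the nodes of the pairs next to $Q_i^a$ are common neighbors of $Q_i^a$ by construction. □

Ladders make selected blocks expensive to touch. Let $P$ be a pair of nodes in a network, and let $\alpha\in\{+1,-1\}$. We attach a **lock** of sign $\alpha$ and length $L$ to $P$ as follows.

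1. Add a fresh copy of a ladder $P_0,\dots,P_L$, and sign each $B_i$ as a $(+1,-1)$-block from $P_{i-1}$ to $P_i$.
2. Add an $(\alpha,-1)$-block $B_0$ from $P$ to $P_0$, called the **entry block**.
3. Add $P_0,\dots,P_{L-1}$ to the targets.

If the network is bipartite and $P$ lies within one side, it stays bipartite by (a).

**Lemma 3.** *Suppose that locks of length $L$ are attached to some pairs of nodes of a network.*

1. *A lock of sign $\alpha$ on $P$ adds $2\alpha$ to the score of $P$ through its entry block. It gives no new common neighbor to any other pair of nodes outside its ladder.*
2. *If an attack removes no link of a lock, all targets of that lock have score $0$.*
3. *Every nonpositive attack that touches an entry block has size at least $L$.*

*Proof.* The only links leaving a ladder are those of its entry block, which proves the first claim.

For $0\le i<L$, condition (c) and the distinctness of the pairs show that the common neighbors of $P_i$ are exactly the four nodes supplied by $B_i$ and $B_{i+1}$. If these blocks have losses $\lambda$ and $\lambda'$ at $P_i$, the score of $P_i$ is

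$$-(2-\lambda)+(2-\lambda')=\lambda-\lambda'.$$

This proves the second claim. Together with Lemma 1, it also shows that a nonpositive attack touching $B_i$ must touch $B_{i+1}$. Hence a nonpositive attack touching $B_0$ touches all of $B_1,\dots,B_L$, and these are disjoint by (b). □

We reduce from MULTICOLORED CLIQUE. Its input is a graph whose nodes are partitioned into classes $V_1,\dots,V_\kappa$, with every edge joining different classes. The question is whether some clique meets all classes. This problem is NP-hard, and W[1]-hard with respect to $\kappa$ [10]. We use its standard encoding by linear equations.

**Lemma 4.** *Given an instance of MULTICOLORED CLIQUE, put $k=\kappa+\binom\kappa2$. One can compute in polynomial time $A\in\{0,\pm1\}^{M\times N}$ and $b\in\{0,\pm1\}^M$ with the following properties. For a "yes" instance, $Ay=b$ has a solution $y\in\{0,1\}^N$ with $k$ ones. For a "no" instance, $Ay\ge b$ has no solution in $\{0,1\}^N$.*

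*Proof.* Use one variable for every node and one for every edge. Require $\sum_{v\in V_i}y_v=1$ for every $i$, and

$$\sum_{e\text{ joins }v\text{ to }V_j}y_e-y_v=0\qquad\text{for all }i\ne j\text{ and }v\in V_i.$$

The nodes and edges of a multicolored clique give a solution with $k$ ones.

Conversely, a binary solution selects one node $v_i$ in each class. For $i\ne j$, it selects an edge from $v_i$ to some $v\in V_j$. The equation for $v$ and the class $V_i$ forces $y_v=1$, so $v=v_j$. The selected nodes therefore form a clique.

Finally, list every equation together with its negation, so that $Ay\ge b$ is equivalent to $Ay=b$. □

For $t\ge1$, we encode this system in a bipartite network $\Gamma_t$. It has a **root** $z$, nodes $w_1,\dots,w_N$, and positive **choice links** $zw_1,\dots,zw_N$. Put $o_i=b_i-\sum_jA_{ij}$. For every row $i$ and every $s\in\{1,\dots,t\}$, add:

- a **row node** $v_{i,s}$, joined to $w_j$ with sign $A_{ij}$ whenever $A_{ij}\ne0$;
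- $|o_i|$ fresh **padding nodes**, each joined to $z$ positively and to $v_{i,s}$ with the sign of $o_i$.

The links added for a given $s$ form **copy $s$**. For an attack $C$, let $y_j=1$ if $zw_j\in C$ and $y_j=0$ otherwise. If $C$ contains no link of copy $s$, then

$$\mathrm{SCN}_C(z,v_{i,s})=\sum_jA_{ij}(1-y_j)+o_i=b_i-(Ay)_i. \tag{4}$$

*Proof of Theorem 1.* Take $A$, $b$ and $k$ from Lemma 4. Start with $\Gamma_1$ and the targets $\{z,v_{i,1}\}$ for $1\le i\le M$. Let $\nu$ be the total number of nodes and links of $\Gamma_1$, and set

$$d=\lceil8/\varepsilon\rceil,\qquad q=\max\{\nu,\ k,\ 31\cdot4^d\}.$$

All locks will use the ladder that Lemma 2 gives for these values. Let $L$ be its length.

For every link $e=uw$ of copy $1$, with its endpoints ordered arbitrarily, add two fresh nodes $u_e,w_e$ and the links $u_ew$, $uw_e$ and $u_ew_e$. Sign them so that together with $e$ they form a $(-1,+1)$-block from $\{u,u_e\}$ to $\{w,w_e\}$. Call this block the **guard** of $e$. Once all guards are in place, make each pair $\{u,u_e\}$ a target and attach to it a lock of sign $+1$. The resulting network is bipartite, and every target lies within one side.

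No new node has two neighbors in $\Gamma_1$, so (4) remains valid. The node $u_e$ has exactly four neighbors, two in the guard and two in the entry block, and all four are adjacent to $u$. Hence, taking both losses at $\{u,u_e\}$,

$$\mathrm{SCN}_C(u,u_e)=(\text{loss of the guard})-(\text{loss of the entry block}). \tag{5}$$

Suppose the clique instance is a "yes" instance. Take a binary solution of $Ay=b$ with $k$ ones, and remove the corresponding $k$ choice links. No guard or lock contains a choice link. By (4), (5) and Lemma 3, this attack is zeroing.

Now suppose it is a "no" instance, and let $C$ be a nonpositive attack. If $C$ avoided copy $1$, then (4) would give a binary solution of $Ay\ge b$. So $C$ contains a link $e$ of copy $1$ and thus touches its guard. By Lemma 1 and (5), it also touches the corresponding entry block. Lemma 3 gives $|C|\ge L$.

It remains to compare $L$ with the number of nodes. We have

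$$n\le\nu+\nu\bigl(2+28(4q)^d\bigr)\le31\cdot4^d\,\nu\,q^d\le q^{d+2}.$$

Since $d<q$ and $k\le q$,

$$\frac Lk\ge\frac{q^{2d-2}}{dk}>q^{2d-4}\ge n^{2-8/(d+2)}\ge n^{2-\varepsilon}.$$

The reduction takes polynomial time for fixed $\varepsilon$, and $k$ depends only on $\kappa$. This proves both hardness claims. □

**Corollary 1.** *For every faithful measure, MIN-NSP has no polynomial-time $n^{2-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$. Unless $\mathrm{FPT}=\mathrm W[1]$, it has no such approximation running in time $f(\mathrm{OPT})\,n^{O(1)}$ for any computable $f$. For every strictly faithful measure, it has a polynomial-time $n^2/2$-approximation.*

*Proof.* The first claim is immediate from Theorem 1.

For the second, we may assume that $f$ is nondecreasing. Run the algorithm for $f(k)n^{O(1)}$ steps, and answer "yes" exactly when it returns an attack of size at most $n^{2-\varepsilon}k$. This solves $n^{2-\varepsilon}$-GAP.

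For the third, return $\emptyset$ if all targets have score $0$, and $E$ otherwise. □

The two lower bounds also apply, with $r=0$, to two other problems of [3]. In NTSP, which bounds the sum of the absolute similarities, the feasible attacks are those of MIN-NSP. In NSCN they are the nonpositive attacks.

### B. Restricted Target Sets

We now ask whether a simple target graph helps the attacker. We begin with two natural cases: one person hiding the signs of their own links, and a group hiding the signs of all its internal links.

**Theorem 2.** *The problem $n^{1-\varepsilon}$-GAP is NP-hard, and W[1]-hard with respect to $k$, when the target graph is a star. The same holds when the target graph is a clique.*

*Proof.* Take $A$, $b$ and $k$ from Lemma 4, and set

$$\gamma=1+N+M(3N+2),\qquad t=(2\gamma k)^{\lceil1/\varepsilon\rceil}.$$

We extend $\Gamma_t$ so that every pair of row nodes has score $0$. Let $m$ be the power of two with $tM\le m<2tM$, and let $W$ be the Sylvester–Hadamard matrix of order $m$. Its entries are $\pm1$, its rows are orthogonal, and its first column consists of ones. Assign to each row node $v$ its own row $(W_{v,1},\dots,W_{v,m})$.

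For $1\le j\le N$ and $2\le l\le m$, add a node $w_{j,l}$. Join it to every row node $v=v_{i,s}$ with $A_{ij}\ne0$, using the sign $A_{ij}W_{v,l}$. The existing node $w_j$ plays the role of $w_{j,1}$. Distinct row nodes $v=v_{i,s}$ and $v'=v_{i',s'}$ now have score

$$\sum_{j=1}^NA_{ij}A_{i'j}\sum_{l=1}^mW_{v,l}W_{v',l}=0.$$

Removing choice links does not affect these scores. No new node is adjacent to $z$, so (4) still holds.

In the star case, let $H$ consist of all pairs $\{z,v_{i,s}\}$. In the clique case, also include all pairs of row nodes.

For a "yes" instance, removing the $k$ choice links given by Lemma 4 is a zeroing attack in both cases. For a "no" instance, (4) shows that a nonpositive attack contains a link from each of the $t$ disjoint copies, so it has size at least $t$.

Finally, $|o_i|\le N+1$ gives

$$n\le1+N+tM(N+2)+2tMN\le\gamma t.$$

Therefore $n^{1-\varepsilon}k\le\gamma k\,t^{1-\varepsilon}<t$. □

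Theorem 4 of [3] states that NSCN and the elimination problem ESCN are polynomial-time solvable when $D=E$ and the targets form a clique. Unless $\mathrm P=\mathrm{NP}$, Theorem 2 shows that the NSCN part cannot hold for the prescribed threshold $r=0$. This is so whether the threshold bounds the score or its absolute value. The ESCN part is unaffected.

Hardness persists even if no two targets share an endpoint.

**Theorem 3.** *The problem $n^{1-\varepsilon}$-GAP is NP-hard when the target graph is a matching and the network has maximum degree at most $10$.*

*Proof.* Satisfiability is NP-hard for CNF formulas with two or three variables per clause and at most three occurrences of each variable [11]. Repeatedly delete all clauses that contain a literal whose negation does not occur. This preserves satisfiability, and we may assume that some clause remains. Each literal $\ell$ of a remaining variable now occurs $r_\ell\in\{1,2\}$ times.

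Create disjoint target pairs: $K_c$ for each clause $c$, $T_\ell$ for each literal $\ell$, and $X_x$ for each variable $x$. Add:

- a $(+1,-1)$-block from $K_c$ to $T_\ell$ whenever $\ell\in c$;
- a $(+1,-1)$-block from $T_\ell$ to $X_x$ for each $\ell\in\{x,\neg x\}$;
- for each variable $x$, a fresh node $f_x$ joined to the two nodes of $X_x$ with opposite signs;
- $|c|-1$ locks of sign $-1$ on each $K_c$, $r_\ell-1$ locks of sign $+1$ on each $T_\ell$, and two locks of sign $+1$ on each $X_x$.

All locks use the plain ladder, with a length $L$ chosen below. The targets are thus pairwise disjoint. Nodes of $K_c$, $T_\ell$ and $X_x$ have degrees at most $10$, $8$ and $9$, respectively, and all other degrees are at most $4$. Let $k$ be twice the total number of clauses and variables.

Consider an attack $C$ that touches no entry block. Let $(\lambda_{c\ell},\lambda'_{c\ell})$ be the losses of the block from $K_c$ to $T_\ell$, and let $(\mu_\ell,\mu'_\ell)$ be those of the block from $T_\ell$ to $X_x$. Let $\phi_x=1$ if $C$ removes a link at $f_x$, and $\phi_x=0$ otherwise. Before the attack, the scores of $K_c$, $T_\ell$ and $X_x$ are $2$, $0$ and $-1$. Afterwards they are

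$$\mathrm{SCN}_C(K_c)=2-\sum_{\ell\in c}\lambda_{c\ell}, \tag{6}$$

$$\mathrm{SCN}_C(T_\ell)=\sum_{c\ni\ell}\lambda'_{c\ell}-\mu_\ell, \tag{7}$$

$$\mathrm{SCN}_C(X_x)=\mu'_x+\mu'_{\neg x}+\phi_x-1. \tag{8}$$

Suppose the formula is satisfiable. Fix a satisfying assignment and let every clause choose one of its true literals. Using Lemma 1, build an attack as follows.

- If $c$ chooses $\ell$, give the block from $K_c$ to $T_\ell$ the losses $(2,1)$.
- If $\ell$ is chosen by $j\in\{1,2\}$ clauses, give the block from $T_\ell$ to its variable pair the losses $(j,1)$.
- If neither literal of $x$ is chosen, remove one link at $f_x$.

At most one literal of each variable is chosen, so (6)–(8) all vanish. The locks are untouched. The attack is therefore zeroing, and it has size at most $k$.

Conversely, let $C$ be a nonpositive attack with $|C|<L$. By Lemma 3 it touches no entry block, so (6)–(8) apply. Call a literal $\ell$ *active* if $\mu_\ell>0$, which by Lemma 1 is equivalent to $\mu'_\ell>0$. By (6), every clause $c$ has a literal $\ell$ with $\lambda_{c\ell}>0$. Then $\lambda'_{c\ell}>0$, so $\ell$ is active by (7). By (8), no variable has two active literals. Making all active literals true thus satisfies the formula. Hence, for an unsatisfiable formula, every nonpositive attack has size at least $L$.

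The network has $n\le\gamma L$ nodes, where $\gamma$ is an integer that is linear in the size of the formula and independent of $L$. Choosing $L=(2\gamma k)^{\lceil1/\varepsilon\rceil}$ gives $n^{1-\varepsilon}k<L$. □

For strictly faithful measures, the exponent $1$ is optimal both for stars and in Theorem 3. For a star, removing the fewer than $n$ links at its center is a zeroing attack. A network of maximum degree $10$ has at most $5n$ links in total.

Stars, cliques and matchings turn out to account for all hard cases. A graph class is **hereditary** if it is closed under isomorphism and under taking induced subgraphs.

**Theorem 4.** *Let $sim$ be strictly faithful and let $\mathcal H$ be a hereditary class. Consider MIN-NSP restricted to target graphs in $\mathcal H$.*

1. *If the graphs in $\mathcal H$ have a bounded number of edges, the problem is solvable in polynomial time.*
2. *Otherwise, it is NP-hard to approximate within $n^{1-\varepsilon}$. This part holds for every faithful measure.*

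*Proof.* The first part is a routine dynamic program; see [2] for related results on unsigned networks. Let $h=|H|$ and let $U$ be the set of endpoints of targets, so $|U|\le2h$. We seek a smallest zeroing attack. Links with no endpoint in $U$ are irrelevant.

Enumerate the $2^{O(h^2)}$ choices of removed links inside $U$. Each choice fixes the contributions of all common neighbors that lie in $U$. A node $w\notin U$ contributes a vector in $\{0,\pm1\}^H$ to the target scores. This vector depends only on which of the at most $2h$ links between $w$ and $U$ are removed, and these link sets are disjoint for different $w$.

Process the nodes outside $U$ one at a time, trying all of the at most $4^h$ choices for each. For every vector of partial scores in $\{-n,\dots,n\}^H$, keep a smallest set of removals that produces it. At the end, read off the entry for the zero vector, and minimize over the enumerated choices inside $U$. The total time is $2^{O(h^2)}n^{O(h)}$.

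For the second part, it suffices by Theorems 2 and 3 to show that $\mathcal H$ contains all stars, all cliques, or all matchings.

Suppose the degrees in $\mathcal H$ are unbounded. Applying Ramsey's theorem to a large neighborhood shows that, for every $t$, the class contains $K_{1,t}$ or $K_{t+1}$. One alternative occurs for infinitely many $t$, and so by heredity for all $t$.

Suppose instead that all degrees are at most $\Delta$. In a graph with $h$ edges, repeatedly select an edge and discard all edges that meet the closed neighborhood of either endpoint. Each step discards at most $2\Delta^2$ edges, so we obtain an induced matching with at least $h/(2\Delta^2)$ edges. Since $h$ is unbounded, $\mathcal H$ contains all matchings. □
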